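# The price of model rejection in consistent inductive procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model built from $N$ observations can often be rebuilt from a few of them. If $c$ observations are known in advance to suffice, the model misdescribes a new case with probability at most $c/(N+1)$. Without this knowledge, one can build the model first and accept it only if $c$ observations turn out to suffice. We write the worst probability of accepting a model that then errs as $(c+\gamma)/(N+1)$, and call $\gamma$ the price of model rejection. This article studies the price for large populations and for all consistent procedures, namely those whose model contains the sample and is unchanged by observations that agree with it. The procedure need not optimize a criterion, and the sufficient observations need not be unique. We prove that $0\le\gamma\le C\sqrt{\ln c}\,(1/c+c/N)^{1/4}$ for $2\le c<N$, with an absolute constant $C$. The price therefore vanishes when $c\to\infty$ and $N/(c\ln^2c)\to\infty$. Some condition on $N$ is necessary, since we show that the price is exactly $c/(c+1)$ when $N=c+1$.

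**Keywords** Inductive methods · Dominance · Consistency · Model rejection · Quantitative reliability

## 1 Introduction

When a model is learned from a sample, some observations shape it while the others merely agree with it. Campi (2023) calls the former *dominant* and uses their number, the *complexity*, to measure how far the model can be trusted. If the complexity never exceeds $c$, a model built from $N$ observations errs on a new case with probability at most $c/(N+1)$.

Many procedures come with no useful bound on their complexity. The learner can then fix a threshold $c$ and reject any model whose complexity exceeds it. This is not quite as safe as using a procedure whose complexity is bounded from the outset, and three questions arise:

- how large is the loss of reliability?
- can the loss become negligible compared with the cost of a single dominant observation?
- must models be chosen by optimization for this to happen?

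Proposition 2 of Campi (2023) gives a first answer. For large populations, the reliability with rejection satisfies

$$R_c(P)\ \ge\ \binom Nc^{-\frac1{N-c}}\frac{N-c}{N-c+1}. \tag{1}$$

For $N$ much larger than $c$, this allows an error probability of about $c\ln(eN/c)/N$. The logarithm is known to be avoidable for stable compression schemes, see Bousquet et al. (2020) and Hanneke and Kontorovich (2021). Finer confidence bounds are due to Campi and Garatti (2023) and Garatti and Campi (2025), and Paccagnan and Tirlea (2026) give a short proof of the former together with a tightness result.

The closest work is Calafiore (2026). For *ordered* procedures, which include those that optimize a criterion, it determines the worst probability that the complexity is at most $c$ while the risk exceeds a given level. Integrating that result over the level bounds the error probability by $(c+1)/(N+1)$, so that rejection costs at most one dominant observation. The same paper shows that its tail bound fails for procedures that are consistent but not ordered.

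In this article we assume consistency alone and prove that, for large populations, the worst error probability is

$$\frac{c+o(1)}{N+1}\qquad\text{when } c\to\infty \text{ and } \frac{N}{c\ln^2c}\to\infty .$$

In this regime, observing that a model is simple is as good as knowing it beforehand, up to a vanishing fraction of one dominant observation. The comparison with smaller samples that underlies the earlier bounds for consistent procedures cannot give this conclusion, because it stops at $c+\tfrac12$ (Sect. 4.2).

The article is organized as follows. Section 2 introduces consistent procedures and their reliability. Section 3 states the results and Sect. 4 discusses them. All proofs are collected in Sect. 5.

## 2 Consistency, complexity and reliability

### 2.1 Consistent procedures

A *population* is a finite set with $Q$ members. Samples and models are subsets of the population, and a *procedure* $P$ assigns a model $P(S)$ to every sample $S$.

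**Definition 1** (*consistency*) A procedure is consistent if, for all samples $S$ and $S'$,

1. $S\subseteq P(S)$;
2. $S\subseteq S'\subseteq P(S)$ implies $P(S')=P(S)$. ∗

In combinatorial terms, the complements of the models form a violator space, Gärtner et al. (2008).

**Example 1** (*optimization*) The prototypical procedure of Campi (2023) returns the best candidate model that contains the sample. It is consistent if the optimum is unique or if ties are broken in a fixed order. Smallest rectangles, Tchebyshev layers and convex hulls are instances. ∗

**Example 2** (*equilibria*) Let each member impose a closed convex constraint on a variational inequality that has a unique solution for every sample, a setting studied by Paccagnan and Campi (2019). The model consists of the members whose constraints the solution satisfies. Adding such constraints preserves the solution, so the procedure is consistent, although it is not defined by minimizing a cost. ∗

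**Example 3** (*cyclic preferences*) In the population $\{1,2,3\}$, put $P(\{1\})=\{1,2\}$, $P(\{2\})=\{2,3\}$, $P(\{3\})=\{3,1\}$, and $P(S)=S$ for every other sample. This procedure is consistent. No ranking of the models produces it, since its three choices form a cycle of preferences; compare Gärtner et al. (2008). ∗

### 2.2 Reliability with model rejection

The next two definitions are those of Campi (2023).

**Definition 2** (*complexity*) The complexity $c(P,S)$ is the smallest cardinality of a set $B\subseteq S$ with $P(B)=P(S)$. ∗

A sample may contain many such sets, and we place no restriction on their number. From now on, the threshold $c$ and the sample size $N$ satisfy $1\le c<N<Q$.

**Definition 3** (*reliability with rejection*) Draw $x_1,\dots,x_{N+1}$ uniformly without replacement and let $S=\{x_1,\dots,x_N\}$. The reliability of $P$ at threshold $c$ is

$$R_c(P)=1-\mathbb P\{c(P,S)\le c\ \text{ and }\ x_{N+1}\notin P(S)\}.\qquad ∗$$

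This is equation (3) of Campi (2023), written as a probability. A rejected model is never used and so causes no error.

## 3 The price of model rejection

We measure the loss due to rejection in units of $1/(N+1)$, the cost of one dominant observation.

**Definition 4** (*price*) The price of model rejection for large populations is

$$\gamma(c,N)=(N+1)\,\limsup_{Q\to\infty}\ \max_P\ \big(1-R_c(P)\big)-c,$$

where $P$ ranges over the consistent procedures on a population of $Q$ members. ∗

Thus $R_c(P)\ge1-\frac{c+\gamma(c,N)}{N+1}$ is the best guarantee for large populations. We begin with a baseline. It is a short consequence of a known inequality, and it is needed in the proof of the main result.

**Proposition 1** *For all $1\le c<N$, we have $0\le\gamma(c,N)\le1$.* ∗

The main result is that the lower end of this interval is asymptotically the right one.

**Proposition 2** *There is an absolute constant $C$ such that, for all $2\le c<N$,*

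$$\gamma(c,N)\ \le\ C\sqrt{\ln c}\,\Big(\frac1c+\frac cN\Big)^{1/4}.$$

*More precisely, every consistent procedure on a population of $Q>N$ members satisfies*

$$R_c(P)\ \ge\ 1-\frac{c+C\sqrt{\ln c}\,\big(\frac1c+\frac cN\big)^{1/4}}{N+1}-\frac{N(N+1)}{2Q}.\tag{2}$$

*In particular, $\gamma(c,N)\to0$ when $c\to\infty$ and $N/(c\ln^2c)\to\infty$.* ∗

A large threshold alone does not make the price small.

**Proposition 3** *For every $c\ge1$,*

$$\gamma(c,c+1)=\frac{c}{c+1}.\qquad ∗$$

Hence the constant $1$ in Proposition 1 is the best one valid for all $c$ and $N$, and the dependence on $N$ cannot be removed from Proposition 2.

## 4 Discussion

### 4.1 Interpretation in terms of independent observations

The results extend to independent observations with an arbitrary common distribution, provided the events involved are measurable. Draw $Q$ observations and regard their labels as a population. A consistent procedure induces a consistent procedure on the labels, whose complexity is no larger. Averaging over the draws and letting $Q\to\infty$ gives

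$$\mathbb P\{c(P,S)\le c\ \text{ and }\ x_{N+1}\notin P(S)\}\ \le\ \frac{c+\gamma(c,N)}{N+1}.$$

Exchangeability of the first $N+1$ observations is not enough. In Example 3, with $N=2$ and $c=1$, every model is accepted and excludes the remaining member, so the reliability is zero.

### 4.2 What the comparison with smaller samples can give

Let $V$ be the proportion of the population outside the model and let $\mathcal A$ be the event of acceptance. Comparing a sample with its subsamples gives inequality (5) below. For fixed $c$ and $N\to\infty$, it takes the form

$$\mathbb E[e^{xNV};\mathcal A]\le(1-x)^{-c},\qquad 0\le x<1.$$

These constraints are satisfied if $NV=c+1$ on $\mathcal A$ and $\mathbb P(\mathcal A)=(1+1/c)^c/e$. In that case $N\,\mathbb E[V;\mathcal A]=c+\frac12+O(1/c)$. Proposition 2 shows that no consistent procedure behaves in this way when $c$ is large. The additional information comes from comparing different models with one another: of any two, one must exclude a dominant observation of the other.

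Proposition 2 is an asymptotic statement, and we have not tried to make $C$ small. We do not claim that its rate is optimal, either for consistent procedures or for narrower classes. We also leave open whether $c\to\infty$ and $c/N\to0$ suffice for the price to vanish.

## 5 Derivation of the results

### 5.1 Symbols and preliminary facts

We write $(n)_k=n(n-1)\cdots(n-k+1)$, $x_+=\max\{x,0\}$, $\Delta f(a)=f(a+1)-f(a)$ and $\mathbb E[X;\mathcal D]=\mathbb E[X1_{\mathcal D}]$. The symbol $\mathrm{Bin}(n,p)$ denotes a binomial variable.

For the upper bounds, fix a consistent procedure and draw $x_1,x_2,\dots$ independently and uniformly from the population. Let $S=\{x_1,\dots,x_N\}$ and $\mathcal A=\{c(P,S)\le c\}$. Let $V$ be the proportion of the population outside $P(S)$, and put $\varepsilon=\mathbb E[V;\mathcal A]$. Conditioning on the first $N+1$ draws being distinct gives

$$1-R_c(P)\le\varepsilon+\frac{N(N+1)}{2Q}.\tag{3}$$

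It therefore suffices to bound $\varepsilon$.

For a set $B$ of $c$ labels, let $M_B=P(\{x_i:i\in B\})$, and let $V_B<1$ be the proportion of the population outside $M_B$. Give every label an independent tag, uniform on $[0,1]$, and order the $c$-sets by the sums of their tags. We say that $B$ is *first in* a set of labels $Z\supseteq B$ if no earlier $c$-subset of $Z$ has the model $M_B$.

By consistency, a set that reproduces the model of a sample can be enlarged within the sample without changing the model. Hence a set $Z$ of at least $c$ labels has complexity at most $c$ if and only if it has a $c$-subset $B$ such that $M_B$ contains all observations of $Z$ and $B$ is first in $Z$. This $B$ is almost surely unique.

Given the observations and tags of $B$, let $h_t$ be the probability that $B$ remains first when $t$ independent uniform members of $M_B$ are added with fresh tags. Then $h_t$ is nonincreasing in $t$, and for every $F\ge0$,

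$$\mathbb E[F(V);\mathcal A]=\binom Nc\,\mathbb E\big[F(V_B)(1-V_B)^{N-c}h_{N-c}\big].\tag{4}$$

Take $F(V)=(1-V)^{-t}$, use $h_{N-c}\le h_{N-t-c}$, and compare with (4) at sample size $N-t$ with $F=1$. This gives

$$\mathbb E[(1-V)^{-t};\mathcal A]\le\frac{\binom Nc}{\binom{N-t}c}=\prod_{i=0}^{t-1}\frac{N-i}{N-c-i},\qquad t=0,\dots,N-c.\tag{5}$$

The argument behind (5) is that of Garatti and Campi (2025) and Paccagnan and Tirlea (2026).

We also use the following result (Grimmett, 1999, Theorem 2.38). If $q(p)$ is the probability of an increasing event determined by finitely many independent Bernoulli($p$) variables, then

$$q(p')\ge q(p)^{\ln p'/\ln p},\qquad 0<p<p'<1.\tag{6}$$

### 5.2 Derivation of Proposition 1

Fix $w\in(0,1)$, and put $\beta=(1-w)/w$ and $t=\lceil\beta\rceil$. We claim that

$$t\le N-c\ \text{ and }\ w\ge\frac c{N-t+1}\qquad\Longrightarrow\qquad\varepsilon\le w.\tag{7}$$

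Let $X=(1-w)/(1-V)$. Under the two conditions, (5) gives $\mathbb E[X^j;\mathcal A]\le1$ for $j=0,\dots,t$. The expression

$$w\big[(t-\beta)X^{t-1}+(\beta-t+1)X^t\big]$$

is convex in $V$, with value $w$ and derivative $1$ at $V=w$. It is therefore at least $V$, and taking expectations on $\mathcal A$ proves (7).

For $w=(c+1)/(N+1)$ we have $\beta=(N-c)/(c+1)$. Thus $t\le N-c$ and $N-t+1>N-\beta=c/w$. By (3) and (7), $\gamma(c,N)\le1$.

For the lower bound, take the population $\{1,\dots,Q\}$. If $|S|\ge c$, let $P(S)$ consist of the $c$ smallest members of $S$ and all members of the population larger than these. Otherwise let $P(S)=S$. This procedure is consistent and its complexity never exceeds $c$. It errs exactly when $x_{N+1}$ is among the $c$ smallest of the $N+1$ draws, which has probability $c/(N+1)$. □

### 5.3 A counting inequality

The proof of Proposition 2 rests on a statement about finite sets. Let $G$ be a finite set, and let $H_1,H_2,\dots$ be disjoint nonempty families of $c$-subsets of $G$, called *classes*. Each class $H_j$ is linearly ordered and comes with a set $A_j\subseteq G$ disjoint from all its members. We assume that different classes *conflict*:

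$$B\in H_j,\ B'\in H_{j'},\ j\ne j'\quad\Longrightarrow\quad (B\cap A_{j'})\cup(B'\cap A_j)\ne\emptyset.\tag{8}$$

For $B\in H_j$, write $A_B=A_j$ and $a_B=|A_j|$. Let $q_B(p)$ be the probability that every earlier member of $H_j$ loses an element when the elements outside $B$ are deleted independently with probability $p$.

Now delete the elements of all of $G$ independently with probability $p$. By (8), there is at most one $B$ such that $A_B$ is wholly deleted and $B$ is the earliest intact member of its class. Therefore

$$\sum_B p^{a_B}(1-p)^c\,q_B(p)\le1.\tag{9}$$

For classes with one member, this is the inequality of Tuza (1987). The next lemma replaces independent deletions by exactly $d$ deletions among $L$ positions, even though $L$ may be far smaller than $|G|$.

**Lemma 1** *Assume (8). Suppose that $|H_j|\le K$ and $|A_j|\le a_0$ for all $j$, where $a_0\ge1$. Let $0<\delta\le1/4$ with $\delta^2c\ge4$, and let $L,d$ be integers with $(1+4\delta)ca_0\le L\le|G|$ and $a_0\le d\le L-c$. Put*

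$$\nu(a)=\frac{(L-d)_c\,(d)_a}{(L)_{c+a}},\qquad p_a=\frac{d-a}{L-a},\qquad \eta=e^{-\delta^2a_0/12}+Ke^{-\delta^2c/12}.$$

*Then*

$$(1-\eta)\sum_B\nu(a_B)\,q_B(p_{a_B})\le1.\qquad ∗$$

Two classical ideas enter the proof. Conflicting certificates yield decision trees of quadratic depth, see Blum and Impagliazzo (1987), Tardos (1989) and, for approximate versions, Kahn et al. (2011). Here the leading constant in the depth matters. Counting in the exterior algebra goes back to Lovász (1977), Frankl (1982) and Kalai (1984), and it lets us handle classes with many members.

*Proof.* Put $m=L-d$.

**Step 1: a vector space for each class.** Fix a class $H$ with its set $A$, and write $a=|A|$ and $L'=L-a$, so that $c\le m\le L'$. Given vectors $z_x\in\mathbb R^{L'}$ for $x\in G\setminus A$, let $z_B=\bigwedge_{x\in B}z_x$ and

$$W=\sum_{B\in H}z_B\wedge\Lambda^{m-c}\mathbb R^{L'}\ \subseteq\ \Lambda^m\mathbb R^{L'}.$$

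Choose the vectors so that $\dim W$ is maximal and any $L'$ of them are independent. This is possible because both conditions hold on dense open sets. We claim that

$$\dim W\ge\binom Lm\,\nu(a)\sum_{B\in H}q_B(p_a).\tag{10}$$

Draw independent uniform numbers $\alpha_{x,i}\in[0,1]$ for $x\in G\setminus A$ and $1\le i\le L'$. For $B\in H$, let $I(B)$ be the image of the almost surely unique injection $\iota:B\to\{1,\dots,L'\}$ that minimizes $\sum_{x\in B}\alpha_{x,\iota(x)}$.

Consider the trial vectors $z_x(\tau)=\sum_i\tau^{\alpha_{x,i}}e_i$, where $e_1,\dots,e_{L'}$ is the standard basis. As $\tau\downarrow0$, a suitable multiple of $z_B(\tau)$ tends to $\bigwedge_{i\in I(B)}e_i$. Rank is lower semicontinuous, so the maximal dimension of $W$ is at least the number of $m$-sets $T\subseteq\{1,\dots,L'\}$ that contain some $I(B)$.

Fix such an $m$-subset $T$ of $\{1,\dots,L'\}$ before drawing the numbers, and let $Z$ be the set of $x$ whose best index $\arg\min_i\alpha_{x,i}$ lies in $T$. Elements belong to $Z$ independently with probability $m/L'=1-p_a$. The best index of each $x\in B$ belongs to $I(B)$, since otherwise the injection could be improved. Thus $I(B)\subseteq T$ implies $B\subseteq Z$, and the events

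$$\{I(B)\subseteq T\}\cap\{\text{no earlier member of $H$ is contained in }Z\cup B\},\qquad B\in H,$$

are disjoint. The first condition depends only on the numbers $\alpha_{x,i}$ with $x\in B$, and by symmetry it has probability $(m)_c/(L')_c$. The second depends only on the other numbers and has probability $q_B(p_a)$. Summing over $B$ and over all $m$-subsets $T$ proves (10), because $\binom{L'}m(m)_c/(L')_c=\binom Lm\nu(a)$.

**Step 2: one random decision tree for all classes.** We construct a binary tree of depth $L$. Each internal node queries an element of $G$ not queried earlier on its path, and its children correspond to the answers $0$ and $1$. Put

$$y_t=2\sqrt{\frac{L-t}{ca_0}},\qquad t=0,\dots,L.$$

Then $y_0\ge2+3\delta$, $y_L=0$ and $y_t-y_{t+1}\le2/\sqrt c\le\delta$.

Consider a node at depth $t<L$, and let $R$ be the set of elements not yet queried. For each $B$ define

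$$\xi_B=\frac1c\,1_{B\cap R}-\frac1{a_0}\,1_{A_B\cap R},\qquad \sigma_t(B)=\sum_x|\xi_B(x)|.$$

The same formula defines $\sigma_L(B)$ at a leaf. Call $B$ *active* if

- no element of $B$ has been answered $0$ and no element of $A_B$ has been answered $1$;
- $A_B\cap R\neq\emptyset$;
- $\sigma_t(B)\le y_t-2\delta$.

If no set is active, query any element of $R$. Otherwise, let $\bar\xi=\sum_Bw_B\xi_B$ be the point of least Euclidean norm in the convex hull of the active vectors, with weights $w_B\ge0$ summing to $1$. Minimality gives $\langle\bar\xi,\xi_B\rangle\ge0$ for every active $B$. Draw the query with probability proportional to

$$\phi(x)=\sum_{B\text{ active}}w_B\Big(|\xi_B(x)|+\frac2c\,\frac{1_{A_B\cap R}(x)}{|A_B\cap R|}\Big).$$

The total weight satisfies $0<\sum_x\phi(x)\le y_t-2\delta+2/c\le y_{t+1}$.

Let $B$ and $B'$ be active. If their classes differ, an element witnessing (8) has not been queried, since either answer would have made one of them inactive. Hence

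$$\langle|\xi_B|,|\xi_{B'}|\rangle\ge\langle\xi_B,\xi_{B'}\rangle+\frac2{ca_0}.$$

If their classes coincide, then $\langle|\xi_B|,|\xi_{B'}|\rangle\ge\langle\xi_B,\xi_{B'}\rangle$, and the second term in the summand of $\phi$ indexed by $B'$ has inner product $2/(ca_0)$ with $|\xi_B|$. Averaging over $B'$ gives

$$\langle\phi,|\xi_B|\rangle\ge\langle\bar\xi,\xi_B\rangle+\frac2{ca_0}\ge\frac2{ca_0}.$$

Consequently, for every active $B$,

$$\mathbb E[\sigma_t(B)-\sigma_{t+1}(B)\mid\text{history}]\ \ge\ \frac{2}{ca_0\,y_{t+1}}\ \ge\ y_t-y_{t+1}.\tag{11}$$

**Step 3: distributing a vector space over the leaves.** Fix a class as in Step 1 and place $W$ at the root. Suppose that a node carries a space $W'$ and queries $x$.

- If $x\in A$, child $0$ receives $W'$ and child $1$ receives $\{0\}$.
- If $x\notin A$, child $0$ receives $z_x\wedge W'$ and child $1$ receives $\{\omega\in W':z_x\wedge\omega=0\}$.

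In both cases, the dimensions at the children add up to $\dim W'$.

At any node, let $O$ be the set of elements outside $A$ that have been answered $0$. By induction, the space at the node is contained in $z_O\wedge W$, and it is annihilated by exterior multiplication by $z_x$ for every queried $x\notin A$. In particular, if the space is nonzero, then some $B\in H$ is disjoint from $O$, and no element of $A$ has been answered $1$.

Call a leaf *good for $H$* if its space is nonzero and all of $A$ has been queried. At such a leaf, exactly $L'$ elements outside $A$ have been queried, and their vectors span $\mathbb R^{L'}$. A nonzero form annihilated by all of them has top degree. The space thus has dimension $1$, and $m+|O|=L'$, which means that exactly $m$ answers are $1$.

No leaf is good for two classes. Otherwise, both of their sets $A$ would be wholly answered $0$, while each class would have a member containing no answer $0$, contrary to (8). The total number of good leaves, over all classes, is therefore at most $\binom Lm$.

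**Step 4: most of the dimension reaches good leaves.** For the fixed class, generate a path by drawing each query as in Step 2 and then choosing the answer with probability proportional to the dimension at the corresponding child. The probability of ending at a good leaf equals the expected number of good leaves divided by $\dim W$.

For $X\subseteq G$ with $|X|\le b$, let $n_t$ count the first $t$ queries that fall in $X$. Let $\lambda_t$ be the sum of the conditional probabilities of these $t$ events. With $\zeta=\delta/2$, the process

$$(1+\zeta)^{-n_t}\exp\Big(\frac{\zeta\lambda_t}{1+\zeta}\Big)$$

is a nonnegative supermartingale starting at $1$. If $\lambda_t\ge n_t+\zeta b$, then, since $n_t\le b$, its logarithm is at least $b(\zeta-\ln(1+\zeta))\ge\delta^2b/12$. The maximal inequality gives

$$\mathbb P\{\lambda_t-n_t\ge\delta b/2\ \text{ for some }t\}\le e^{-\delta^2b/12}.$$

Apply this to $X=A$ with $b=a_0$, and to each $X=B\in H$ with $b=c$. Outside an event of probability $\eta$, for every $B\in H$ and every $t$, the decrease $\sigma_0(B)-\sigma_t(B)$ falls short of the sum of the conditional expected decreases by at most $\delta$.

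Suppose that this holds and that $A$ has not been wholly queried at the leaf. The space at the leaf is nonzero, so Step 3 provides a set $B\in H$ that meets the first two conditions for being active along the whole path. Induction on $t$, using (11), shows that it meets the third as well:

$$\sigma_t(B)\le2-(y_0-y_t)+\delta\le y_t-2\delta.$$

For $t=L$ this is impossible. The leaf is therefore good with probability at least $1-\eta$.

Summing over the classes gives $(1-\eta)\sum_j\dim W_j\le\binom Lm$, where $W_j$ is the space of class $H_j$. Together with (10), this proves the lemma. □

### 5.4 Derivation of Proposition 2

We apply Lemma 1 to an enlarged sample. This bounds the expectation of a function of $V$ that is convex and very nearly linear around $c/(N+1)$.

**Step 1: parameters.** Put

$$\delta=20\sqrt{\ln c}\,\Big(\frac1c+\frac cN\Big)^{1/4},\qquad v=\frac c{N+1}.$$

By (3), it suffices to prove $(N+1)\varepsilon\le c+O(\delta)$. All implied constants below are absolute. Section 5.2 gives $(N+1)\varepsilon\le c+1$, so we may assume that $\delta$ is smaller than a suitable absolute constant. This also makes $c$ large. Define

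$$s=\Big\lceil\frac{100\ln c}{\delta^2v}\Big\rceil,\quad r=sv,\quad n=N+s,\quad a_0=\lceil(1+\delta)r\rceil,\quad L=\lceil(1+4\delta)ca_0\rceil.$$

Then $100\ln c\le\delta^2r\le101\ln c$, and the definition of $\delta$ gives

$$\frac1r\le\delta^2,\quad c\ge r^2,\quad v\le\frac1{r^2},\quad s\ge r^3,\quad \delta^2c\ge1000\,r\ln c,\quad\frac{\delta^2s}{r^2}\ge1000\ln c.\tag{12}$$

Moreover, $s/(N+1)=r/c\le1/r$ and $(1+5\delta)cr\le L=(1+O(\delta))cr\le n$.

For $0\le a\le3r^2$, let

$$\theta(a)=\frac{n-c-a}{(s-a)(L-c-a)}.$$

This function is increasing, and (12) gives $\theta(a)=(1+O(1/r))\,c/(rL)$. Hence

$$\theta(a)\le r^{-2},\qquad\theta(a)=(1+O(\delta))r^{-2},\qquad\frac{\theta(a+1)}{\theta(a)}=1+O(r^{-3}).\tag{13}$$

Let $d$ be the least integer with $(d-a_0)\theta(a_0)\ge1+(1+\delta)/r$. Then $d=(1+O(\delta))r^2$, so $a_0\le d\le\min\{s,L-c\}$.

Put $u(a)=(d-a)\theta(a)-1$. By (13), for $0\le a<d$,

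$$u(a)-u(a+1)=(1+O(\delta))r^{-2}\qquad\text{and}\qquad u(a)-u(a+1)\le\theta(a)\le r^{-2}.\tag{14}$$

Thus $u$ is decreasing. Since $u(a_0)\le(1+\delta)/r+r^{-2}$, for $0\le a\le a_0$ we have

$$\frac{1+\delta}r\le u(a)\le\frac1r\Big(1+2\delta+\frac{a_0-a}r\Big)\le\frac3r.\tag{15}$$

**Step 2: applying the counting inequality.** Draw $n$ tagged observations and let $G=\{1,\dots,n\}$. Group the $c$-subsets $B$ of $G$ into classes according to their model, order each class by the tags, and put $A_B=\{i\in G:x_i\notin M_B\}$.

Condition (8) holds. Indeed, if both intersections in (8) were empty, the observations of $B\cup B'$ would lie in both $M_B$ and $M_{B'}$, and consistency would force $M_B=M_{B'}$.

For $a_B\le a_0$, abbreviate $q_B=q_B(p_{a_B})$. We claim that

$$\sum_{B:\,a_B\le a_0}\nu(a_B)q_B\le1+O(c^{-2}).\tag{16}$$

The classes may be too large for Lemma 1, so we first set aside the members that are rarely first. A similar device is used to compress decision lists by Lovett et al. (2021). Note that $1/c\le p_a\le d/L\le2r/c$ for $a\le a_0$.

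*Members with $q_B\ge c^{-13r}$.* Within a class, the events of being the earliest intact member are disjoint. Hence $\sum_Bq_B\le(1-p_a)^{-c}\le e^{4r}$, where the sum runs over the class. Each class therefore has at most $K=c^{17r}$ such members. Removing the other members can only increase their values $q_B$. By (12), Lemma 1 applies with $\eta=O(c^{-2})$, so these members contribute at most $1+O(c^{-2})$ to (16).

*Members with $q_B<c^{-13r}$.* Put $p'=4r/c\le1/2$. Since

$$1-\frac{\ln p'}{\ln p_a}=\frac{\ln(p'/p_a)}{\ln(1/p_a)}\ge\frac{\ln2}{\ln c},$$

inequality (6) gives $q_B\le2^{-13r}q_B(p')$. Also $\nu(a)\le(d/L)^a\le(p')^a$. By (9), these members contribute at most

$$2^{-13r}(1-p')^{-c}\le2^{-13r}e^{8r}\le e^{-r}\le c^{-2}.$$

This proves (16).

**Step 3: returning to samples of size $N$.** Condition on the observations and tags of a fixed $B$, and on $a_B=a\le a_0$. The other $n-c-a$ observations in $M_B$ are independent and uniform in $M_B$. If at least $s-a$ of them are deleted, at most $N-c$ remain. The conditional expectation of $q_B$ is thus at least

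$$h_{N-c}\;\mathbb P\{\mathrm{Bin}(n-c-a,p_a)\ge s-a\}.$$

We have $c/(L-a)\le(1-3\delta)/r$. By (15), the mean of this binomial variable is

$$(s-a)(1+u(a))\Big(1-\frac c{L-a}\Big)\ge(s-a)\Big(1+\frac{2\delta}r\Big).$$

By Chernoff's bound and (12), the probability above is at least $1-e^{-\delta^2s/r^2}\ge1-c^{-2}$.

For $0\le a\le s$, define

$$\nu_0(a)=\frac{(N)_c(s)_a}{(n)_{c+a}},\qquad g(a)=\frac{\nu(a)}{\nu_0(a)},$$

with $\nu(a)=0$ for $a>d$. Then $g(a+1)=(1+u(a))g(a)$ for $a\le d$, and

$$\binom nc\binom{n-c}a\nu(a)=\binom Nc\binom sa g(a).$$

Given the observations of $B$, the variable $a_B$ is distributed as $\mathrm{Bin}(n-c,V_B)$. Taking expectations in (16) and using (4) therefore gives

$$\mathbb E\big[g(Y)1_{\{Y\le a_0\}};\mathcal A\big]\le1+O(c^{-2}),\tag{17}$$

where, conditionally on the sample $S$, the variable $Y$ is distributed as $\mathrm{Bin}(s,V)$. One may think of $Y$ as the number of errors on $s$ fresh cases.

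**Step 4: tails and normalization.** Put $\bar g=g(a_0)$, and continue $g$ linearly beyond $a_0$:

$$f(a)=\begin{cases}g(a),&a\le a_0,\\ \bar g\,\big(1+(a-a_0)u(a_0)\big),&a>a_0.\end{cases}$$

Let $t=\lceil\delta s/2\rceil$ and $\kappa=t/s$. Since $u$ is decreasing and $u(a_0)\le\kappa$,

$$\max\{f(a),g(a)\}\le\bar g\,(1+\kappa)^{a-a_0},\qquad a_0<a\le s.\tag{18}$$

We have $(1+\kappa V)^s\le e^{tV}\le(1-V)^{-t}$. Therefore (5) and (12) give

$$\begin{aligned}\mathbb E[(1+\kappa)^{Y-a_0};\mathcal A]&\le\exp\Big(\frac{ct}{N-c-t}-a_0\ln(1+\kappa)\Big)\\&\le\exp\big(\kappa r-(1+\delta)r(\kappa-\kappa^2/2)+O(1)\big)\\&\le\exp\big(-\delta^2r/4+O(1)\big)=O(c^{-2}).\end{aligned}\tag{19}$$

Let $U$ have the $\mathrm{Beta}(c,N+1-c)$ distribution, whose mean is $v$, and let $Y_0$ be distributed as $\mathrm{Bin}(s,U)$ given $U$. The moment $\mathbb E(1-U)^{-t}$ equals the right-hand side of (5). Hence (19) also holds for $Y_0$, without the restriction to $\mathcal A$. It holds for $\mathrm{Bin}(s-1,v)$ too, because $tv\le ct/(N-c-t)$.

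The law of $Y_0$ is $\mathbb P\{Y_0=a\}=\binom{c-1+a}a\nu_0(a)$. Likewise, $\binom{c-1+a}a\nu(a)$ is the probability that exactly $a$ zeros precede the $c$-th one in a random arrangement of $L-d$ ones and $d$ zeros. It follows that

$$\mathbb E\,g(Y_0)=1.$$

By (15), $g$ is increasing on $\{0,\dots,a_0\}$ and $\bar g=O(g(0))$. With (18) and (19) for $Y_0$, the last identity shows that $g(0)$ and $\bar g$ lie between two positive absolute constants, and that $\mathbb Ef(Y_0)=1+O(c^{-2})$.

Define $\ell(w)=\mathbb Ef(\mathrm{Bin}(s,w))$ for $w\in[0,1]$. From (17)–(19) we now obtain

$$\mathbb E[\ell(V);\mathcal A]\le\mathbb E\,\ell(U)+O(c^{-2}).\tag{20}$$

**Step 5: the shape of $\ell$.** For $a\ge a_0$ we have $\Delta^2f(a)=0$, while for $a<a_0$,

$$\Delta^2f(a)=g(a)\big[u(a)u(a+1)-(u(a)-u(a+1))\big].$$

By (14) and (15),

$$0\le\Delta^2f(a)\le O(r^{-2})\Big(\delta+\frac{(a_0-a)_+}r\Big).$$

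Now $\ell''(w)=s(s-1)\,\mathbb E\Delta^2f(\mathrm{Bin}(s-2,w))$. The expectation $\mathbb E(a_0-\mathrm{Bin}(s-2,w))_+$ is nonincreasing in $w$, and for $w\le v$ it is at most $2\delta r+s(v-w)+2+\sqrt r$. Hence

$$0\le\ell''(w)\le O(v^{-2})\big(\delta+(1-w/v)_+\big).\tag{21}$$

The variance of $U$ is at most $v^2/c$, and for $0\le y\le1$ Chernoff's bound gives

$$\mathbb P\{U\le(1-y)v\}=\mathbb P\{\mathrm{Bin}(N,(1-y)v)\ge c\}\le e^{-cy^2/2}.$$

Thus $\mathbb E(1-U/v)_+^3=O(c^{-3/2})$. Taylor's formula, (21) and $c^{-1/2}\le\delta$ yield

$$\mathbb E\,\ell(U)\le\ell(v)+O(\delta/c).\tag{22}$$

It remains to examine the tangent to $\ell$ at $v$. Let $Y_1$ be distributed as $\mathrm{Bin}(s-1,v)$. Then $\ell(v)=\mathbb E[f(Y_1)+v\Delta f(Y_1)]$ and $v\ell'(v)=r\,\mathbb E\Delta f(Y_1)$. For $a\le a_0$, (15) gives $(r-v)u(a)-1\ge\delta/2$. Since $f$ is increasing, (18) and (19) imply

$$v\ell'(v)-\ell(v)=\mathbb E\big[(r-v)\Delta f(Y_1)-f(Y_1)\big]\ge\frac\delta2\,g(0)-O(c^{-2})\ge0.$$

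In particular, $v\ell'(v)\ge\ell(v)\ge g(0)$. By convexity, and because the tangent has a nonpositive intercept,

$$\mathbb E[\ell(V);\mathcal A]\ge\ell'(v)\varepsilon+\big(\ell(v)-v\ell'(v)\big)\mathbb P(\mathcal A)\ge\ell(v)+\ell'(v)(\varepsilon-v).$$

Comparing with (20) and (22) gives $\varepsilon-v\le O(v\delta/c)$. This is $(N+1)\varepsilon\le c+O(\delta)$, and (2) follows from (3). □

### 5.5 Derivation of Proposition 3

Let $N=c+1$. In (7), the choice $w=c/N$ gives $t=1$, so $\varepsilon\le c/N$. Hence $\gamma(c,N)\le c/N$.

For the reverse inequality, we use the circular parking process of Konheim and Weiss (1966). The population consists of $Q=NT$ places on a circle, where $T$ is a large integer. Given a $c$-set $B$, start $T$ cars at each place of $B$, and let every car advance until it finds a free place. Let $D_B(x)$ be the number of cars that try place $x$. Then

$$D_B(x)=(D_B(x-1)-1)_++T\,1_B(x),\tag{23}$$

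and $D_B$ vanishes at exactly $Q-cT=T$ places. Define

$$M_B=B\cup\{x:\ D_B(x)=0\ \text{ and }\ x\not\equiv b\ (\mathrm{mod}\ T)\text{ for all }b\in B\}.$$

Thus $T-cN\le|M_B\setminus B|\le T$.

We claim that distinct $c$-sets $B,B'$ never satisfy $B\cup B'\subseteq M_B\cap M_{B'}$. Suppose they did. Then $D_B$ vanishes on $B'\setminus B$ and $D_{B'}$ vanishes on $B\setminus B'$. It follows that $D=\max\{D_B,D_{B'}\}$ satisfies (23) for the set $B\cup B'$.

Summing that relation around the circle shows that $D$ is positive at exactly $T|B\cup B'|$ places. Hence $|B\cup B'|=N$ and $D$ is positive everywhere. In particular, $D(x)+x$ is constant modulo $T$.

Write $B\setminus B'=\{b\}$ and $B'\setminus B=\{b'\}$. We have $D_B(b')=0$, and the two recursions have the same input strictly between $b'$ and $b$. Therefore $D_B(b-1)\le D_{B'}(b-1)$. The latter is at most $1$ because $D_{B'}(b)=0$, and so $D(b)=T$. By symmetry, $D(b')=T$. This forces $b\equiv b'\pmod T$, which contradicts $b'\in M_B$ and proves the claim.

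Now put $P(S)=M_B$ if $B\subseteq S\subseteq M_B$ for some $c$-set $B$, and $P(S)=S$ otherwise. By the claim, this procedure is well defined and consistent. For each $B$, the $|M_B|-c$ samples of size $N$ between $B$ and $M_B$ have complexity at most $c$. Since $\binom Qc/\binom QN=N/(Q-c)$,

$$1-R_c(P)\ \ge\ \frac{\sum_B(|M_B|-c)(Q-|M_B|)}{\binom QN(Q-N)}\ \longrightarrow\ 1-\frac1N=\frac cN\qquad(T\to\infty).$$

Thus $\gamma(c,N)\ge(N+1)c/N-c=c/N$. □
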